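\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{\bf Maximum multinomial likelihood estimation with many cut points in the compound mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportion of clinical malaria can be estimated from two samples of parasite levels through a compound mixture model. The binomial estimator does not cut the positive levels at all. The multinomial likelihood of Tian, Liang and Li cuts them at one observation at a time. The empirical likelihood cuts them at every observation and is inconsistent. We ask how many cut points can be used, and study the likelihood averaged over all choices of $K$ of them. Let $N$ be the total sample size. When the component densities are continuous and positive, the resulting estimator exceeds the binomial estimator by a term of exact order $N^{-2}$ for $K=1$ and $K^2\log(N/K)/N^2$ for $2\le K=o(N)$. We identify both constants through the isotonic regression of a random walk. The estimator is consistent if and only if $K=o(N)$, and root-$N$ consistent if and only if $K=O(N^{3/4}/\sqrt{\log N})$. Over arbitrary continuous components, the worst-case rate is $\sqrt{K/N}$.

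\vskip0.3cm\noindent\textbf{Key words:} \textit{Composite likelihood; Empirical likelihood; Isotonic regression; Mixing proportion; Sample space partition.}

\vskip0.3cm\noindent\textbf{AMS Subject Classifications:} \textit{Primary} \textbf{62G05}, \textit{Secondary} \textbf{62G20}.
\end{abstract}

\section{Introduction}

Where malaria is endemic, many children carry parasites without being ill, and many fevers have other causes. The proportion of clinical malaria must therefore be inferred from the distribution of parasite levels. In the survey of \citet{Kitua96}, levels $X_1,\ldots,X_m$ were recorded in the dry season, when malaria is rare, and levels $Y_1,\ldots,Y_n$ in the wet season. The compound mixture model \citep{Qin05} for these two independent samples is
\begin{equation}\label{model}
X_i\sim F_X(x)=pI(x\ge0)+(1-p)F_1(x),\qquad Y_j\sim(1-\lambda)F_X+\lambda F_2 .
\end{equation}
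Here $\lambda$ is the proportion of malaria, and $F_1$ and $F_2$ are the cumulative distribution functions (cdfs) of the positive levels of nonmalaria and malaria individuals.

\citet{Vounatsou98} group the positive levels and assume that the density ratio of $F_2$ to $F_1$ is monotone. \citet{Qin05} give this ratio a parametric form. \citet{Tian25} leave $F_1$ and $F_2$ unrestricted and compare three estimators. The first is the binomial estimator
$$
\tilde p=\frac{m_0}{m},\qquad\tilde\lambda=1-\frac{mn_0}{nm_0},
$$
where $m_0$ and $n_0$ count the zeros in the two samples. The second maximizes the empirical likelihood \citep{Owen01}, and they show that it is inconsistent. The third builds on the binomial likelihood of \citet{Qin14}. It groups the data into $\{0\}$, $(0,t]$ and $(t,\infty)$, and sums the multinomial log-likelihoods over observed values of $t$. They prove that it is root-$N$ consistent, where $N=m+n$, and leave its limiting distribution open.

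These three methods differ in the number of places at which the positive axis is cut simultaneously: none, all, and one. It is natural to try two cut points, or a number that grows with $N$, and to ask where the failure of the empirical likelihood begins. In this paper we answer this question for the estimator $\hat\lambda_K$ that maximizes the log-likelihood averaged over all choices of $K$ cut points. For components with continuous positive densities, we prove that
$$
\hat\lambda_1-\tilde\lambda=\frac{\mu_1+o_p(1)}{N^2},\qquad
\hat\lambda_K-\tilde\lambda=\{\mu_2+o_p(1)\}\frac{K(K-1)\log(N/K)}{N^2}
$$
for $2\le K=o(N)$, and we identify the positive constants $\mu_1$ and $\mu_2$. Root-$N$ consistency is therefore lost beyond $K\asymp N^{3/4}/\sqrt{\log N}$, well before consistency is lost at $K\asymp N$. If $F_2$ is flat over part of the range of the cut points, root-$N$ consistency is lost as soon as $K\to\infty$.

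Averaging over all partitions of a given size is an established device in testing \citep{Thas02}. \citet{Heller16} let the number of cells grow, and show that the averaged likelihood ratio statistic estimates the mutual information consistently when this number tends to infinity and is $o(N)$. Their statistic fits each partition separately. Here one pair $(F_1,F_2)$ must fit all partitions, and this requirement produces the threshold. With one cut point, \citet{Lee16} prove that the maximum binomial likelihood and plug-in estimators agree to first order in an instrumental variable model. \citet{Patra16} estimate a mixing proportion from the distance between a naive cdf estimate and its isotonic regression, and a likelihood version of that distance is central to our proofs. We know of no earlier result on the exact order of the gap from the plug-in estimator, or on maximizing these likelihoods with a growing number of cut points.

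Section \ref{sec.method} defines $\hat\lambda_K$ and describes its finite-sample form. Section \ref{sec.theory} gives the asymptotic results, and Section \ref{sec.conc} concludes. The proofs are in the appendices.

\section{From the binomial estimator to empirical likelihood}\label{sec.method}

\subsection{Multinomial likelihood with $K$ cut points}

Throughout, the true $F_1$ and $F_2$ are continuous cdfs on $(0,\infty)$. Let $m_+=m-m_0$ and $n_+=n-n_0$, and let $t_1<\cdots<t_k$ be the pooled positive observations. Following \citet{Tian25}, we fix $q\in(0,1/2)$ and allow as cut points the $t_l$ with $\lceil kq\rceil\le l\le\lceil k(1-q)\rceil$. Denote them by $s_1<\cdots<s_M$.

A set $\mathcal S$ of $K$ cut points divides $(0,\infty)$ into $K+1$ intervals that are open on the left. Let $l_{\mathcal S}(\lambda,p,F_1,F_2)$ be the multinomial log-likelihood under (\ref{model}) when both samples are grouped into $\{0\}$ and these intervals. Define
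$$
l_K(\lambda,p,F_1,F_2)=\binom MK^{-1}\sum_{|\mathcal S|=K}l_{\mathcal S}(\lambda,p,F_1,F_2),
$$
with $K$ replaced by $M$ if $K>M$. We maximize $l_K$ over $\lambda,p\in[0,1]$ and all cdfs $F_1,F_2$ on $(0,\infty)$. A maximizer exists, since $l_K$ is an upper semicontinuous function of finitely many probabilities. We write $(\hat\lambda_K,\hat p_K)$ for the first two components of any measurable choice of maximizer.

The choice $K=0$ gives the binomial estimator whenever $\tilde\lambda\ge0$. The choice $K=1$ gives the estimator of \citet{Tian25}. The choice $K=M$ gives the empirical likelihood, with each of the two trimmed tails grouped into one interval.

\subsection{Form of the estimator}

For every $K$, the positive levels act on the estimate of $(\lambda,p)$ through a single number.

\begin{prop}\label{prop1}
Suppose $m_0,n_0,m_+,n_+\ge1$. For every maximizer of $l_K$ there is a $\Delta\in[0,n_0)$ such that
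$$
\hat p_K=\frac{m_0+\Delta}{m},\qquad\hat\lambda_K=1-\frac{m(n_0-\Delta)}{n(m_0+\Delta)} .
$$
\end{prop}

Appendix A contains the proof. Thus $(\hat\lambda_K,\hat p_K)$ is the binomial estimator computed after $\Delta$ zeros have been moved from the wet season to the dry season. In particular,
\begin{equation}\label{gap}
\hat\lambda_K-\tilde\lambda=\frac{m(m_0+n_0)}{nm_0(m_0+\Delta)}\,\Delta\ \ge0 .
\end{equation}
For the malaria data, $(m,n,m_0,n_0)=(144,264,63,53)$ and $\tilde\lambda=0.541$. The value $\hat\lambda_1=0.545$ reported by \citet{Tian25} corresponds to $\Delta\approx0.24$, which reproduces their $\hat p_1=0.439$. Their formula for the empirical likelihood estimator gives $n_+/n=0.799$, or $\Delta\approx21.8$.

\section{Asymptotic properties}\label{sec.theory}

Let $K=K_N$ be nonrandom with $1\le K\le N$. The expected fraction of positive observations is $\zeta=1-p+\rho\lambda p$, where $\rho=n/N$, and their pooled cdf is
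$$
H=\zeta^{-1}\{(1-\rho\lambda)(1-p)F_1+\rho\lambda F_2\}.
$$
We use the following conditions.
\begin{enumerate}
\item[{\bf A1}.] Both $\lambda$ and $p$ lie in $(0,1)$.
\item[{\bf A2}.] The fraction $\rho\in(0,1)$ is fixed as $N\to\infty$.
\item[{\bf A3}.] $F_1$ and $F_2$ have densities $f_1$ and $f_2$ that are continuous and positive on a common open interval and vanish outside it.
\item[{\bf A4}.] $F_2$ is constant on an interval $[t',t'']$ with $q<H(t')<H(t'')<1-q$.
\end{enumerate}
Conditions A3 and A4 are alternatives. A3 is slightly stronger than the corresponding condition of \citet{Tian25}, and it holds in both of their simulation scenarios. A4 arises, for example, if malaria causes fever only above a threshold level $t''$ with $H(t'')>q$.

\subsection{Arbitrary components}

\begin{theorem}\label{thm1}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] $\hat\lambda_K-\lambda=O_p(\sqrt{K/N})$, uniformly in $F_1$ and $F_2$.
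\item[(b)] If $\liminf K/N>0$ and $F_1\{H^{-1}(q)\}<F_1\{H^{-1}(1-q)\}$, then $P(\hat\lambda_K-\lambda>\delta)\to1$ for some $\delta>0$.
\item[(c)] If A4 holds, $K\to\infty$ and $K/N\to0$, then for every $\eta>0$ there is a $\delta>0$ such that
$$
\liminf_{N\to\infty}P\big(\hat\lambda_K-\lambda\ge\delta\sqrt{K/N}\big)\ge1-\eta .
$$
\end{enumerate}
\end{theorem}

Theorem \ref{thm1} is proved in Appendix B. The condition on $F_1$ in (b) follows from either A3 or A4. Hence $\hat\lambda_K$ is root-$N$ consistent for all $F_1$ and $F_2$ if and only if $K$ is bounded.

\subsection{Components with positive densities}

Under A3 the bound in Theorem \ref{thm1}(a) is far from the truth. The exact answer involves a random walk $S_h$ whose independent steps equal $1$ with probability $\pi$ and $-c$ otherwise. For $0\le c<\pi/(1-\pi)$ the drift is positive, and we define
\begin{equation}\label{tau}
\tau_\nu(\pi,c)=\frac1\nu E\min_{Z_1\le\cdots\le Z_\nu}\sum_{h=1}^\nu(Z_h-S_h)^2,\qquad
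\tau(\pi,c)=\lim_{\nu\to\infty}\tau_\nu(\pi,c).
\end{equation}
Thus $\tau$ is the mean squared residual of the isotonic regression of the walk. Lemma \ref{lem.walk} shows that the limit exists and is differentiable in $c$.

Let $c_0=\rho(1-\lambda)/(1-\rho)$, and let $F_{Y+}$ be the cdf of $Y_1$ given $Y_1>0$. For $0<u<1$ and $t=H^{-1}(u)$, define $\pi(u)$, $v_X(u)$ and $v_Y(u)$ by
\begin{gather*}
\frac{\pi(u)}{1-\pi(u)}=c_0+\frac{\rho\lambda f_2(t)}{(1-\rho)(1-p)f_1(t)},\\
v_X(u)=(1-\rho)(1-p)F_1(t)\{1-F_1(t)\},\\
v_Y(u)=\rho\{1-(1-\lambda)p\}F_{Y+}(t)\{1-F_{Y+}(t)\}.
\end{gather*}
Here $\pi(u)$ is the chance that an observation at level $t$ comes from the wet season. Finally, put
\begin{align*}
g_1(c)&=\frac1{2(1-2q)}\int_q^{1-q}\frac{\tau(\pi(u),c)}{v_Y(u)+c^2v_X(u)}\,du,\\
g_2(c)&=\frac1{(1-2q)^2\zeta}\int_q^{1-q}\frac{\tau(\pi(u),c)}{\pi(u)+c^2\{1-\pi(u)\}}\,du,\\
\mu_j&=\frac{1-\rho\lambda}{\rho(1-\rho)p}\,c_0\,g_j'(c_0),\qquad j=1,2.
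\end{align*}

\begin{theorem}\label{thm2}
Under A1--A3, the constants $\mu_1$ and $\mu_2$ are finite and positive, and the following limits hold in probability:
\begin{enumerate}
\item[(a)] $N^2(\hat\lambda_1-\tilde\lambda)\to\mu_1$;
\item[(b)] if $K\ge2$ and $K/N\to0$, then
$$
\frac{N^2}{K(K-1)\log(N/K)}\,(\hat\lambda_K-\tilde\lambda)\to\mu_2 .
$$
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor1}
Assume A1--A3. Then $\hat\lambda_K$ is consistent if and only if $K/N\to0$. Suppose further that $K\sqrt{\log N}/N^{3/4}\to\gamma\in[0,\infty]$. If $\gamma<\infty$, then
$$
\sqrt N(\hat\lambda_K-\lambda)\to\mathcal N\!\left(\frac{\mu_2\gamma^2}{4},\
\frac{(1-\lambda)\{1-(1-\lambda)p\}}{\rho p}+\frac{(1-\lambda)^2(1-p)}{(1-\rho)p}\right)
$$
in distribution. If $\gamma=\infty$, then $\sqrt N(\hat\lambda_K-\lambda)\to\infty$ in probability.
\end{cor}

Both results are proved in Appendix C. By Proposition \ref{prop1}, the same thresholds apply to $\hat p_K$. We add three comments.

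First, the rate in (b) has an informal explanation. To keep $F_2$ monotone, the fitted counts must differ from the observed counts by an amount of order one at each cut point. An interval with $\ell$ observations then loses about $1/\ell$ in log-likelihood. A random partition has on average about $K(K-1)/M$ intervals of each size $\ell\ll M/K$. The total loss is therefore of order $K^2\log(N/K)/N$, and it is set against information of order $N$ in the zeros.

Second, the exponent $3/4$ is caused by the averaging. Suppose that a single partition is used, with $K=o(N/\log N)$ cut points equally spaced in rank. By Lemma \ref{lem.poisson} and Hoeffding's inequality, under A3 every interval contains at least $n_0/m_0$ wet-season observations per dry-season observation, with probability tending to one. The observed frequencies can then be fitted exactly, and the estimator equals $\tilde\lambda$.

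Third, part (a) is a limit for fixed $q$, and it may be approached slowly. The drift $\pi(u)-c_0\{1-\pi(u)\}$ of the walk is small where $f_2/f_1$ is small. In the log-normal scenario of \citet{Tian25}, with $q=0.001$, this ratio is below $10^{-3}$ at $H^{-1}(q)$. Theorem \ref{thm2} therefore does not conflict with the gains that they observe for $N\le400$.

\section{Conclusion}\label{sec.conc}

We have placed the binomial, multinomial likelihood and empirical likelihood estimators in one family and found where it breaks down. With positive densities, root-$N$ consistency holds up to $K\asymp N^{3/4}/\sqrt{\log N}$, and a bias appears in the normal limit at this order. Without such a condition, only bounded $K$ is safe. This supports the use of a single cut point when nothing is known about the components.

We have not determined the exact rate when $f_2/f_1$ has isolated zeros or when $q\to0$. The thresholds for the estimators of $F_1$ and $F_2$ also remain open.

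\section*{Appendix A: Proof of Proposition \ref{prop1}}

The notation introduced here is used in all three appendices. Set $s_0=0$ and $s_{M+1}=\infty$. For $1\le h\le M+1$, let $x_h$ and $y_h$ count the $X$'s and the $Y$'s in $(s_{h-1},s_h]$. Then $x_h+y_h=1$ for $2\le h\le M$. We call $(s_i,s_j]$, $0\le i<j\le M+1$, a {\em cell}, and an {\em interior cell} if $1\le i<j\le M$. For a vector $z$, write $z_{ij}=z_{i+1}+\cdots+z_j$.

As in \citet{Heller16}, we collect the terms of the average by cell. Let $w_{ij}$ be the probability that $(s_i,s_j]$ is one of the intervals formed by a uniformly chosen $\mathcal S$. Sums over cells include only those with $w_{ij}>0$. Clearly
\begin{equation}\label{wsum}
\sum w_{ij}=K+1,\qquad\sum w_{ij}z_{ij}=\sum_{h=1}^{M+1}z_h .
\end{equation}
Let $d(x,a)=x\log(x/a)-x+a$, with $d(0,a)=a$. From $d(x,a)=\int_x^a(t-x)t^{-1}dt$ and $\log z\le z-1$, we have
\begin{equation}\label{quad}
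\frac{(a-x)^2}{2\max(x,a)}\le d(x,a)\le\frac{(a-x)^2}{2\min(x,a)},\qquad d(x,a)\le\frac{(a-x)^2}{a}.
\end{equation}
For $A,B\in[0,\infty)^{M+1}$ and $c>0$, define
\begin{gather*}
L_{ij}=d(x_{ij},A_{ij})+d(y_{ij},B_{ij}),\qquad L(A,B)=\sum w_{ij}L_{ij},\\
\mathcal C(c)=\{(A,B):B_h\ge cA_h\ge0\mbox{ for all }h\},\qquad D(c)=\inf_{\mathcal C(c)}L .
\end{gather*}
The set $\mathcal C(c)$ is a convex cone, and $D$ is nondecreasing.

Given a parameter value with finite $l_K$, let $A_0=mp$ and $B_0=n(1-\lambda)p$. Let $A_h$ and $B_h$ be $m$ and $n$ times the probabilities that (\ref{model}) assigns to $(s_{h-1},s_h]$ in the two samples. Then
\begin{equation}\label{feas}
A_0,B_0>0,\qquad(A,B)\in\mathcal C(B_0/A_0),
\end{equation}
and the totals $\sum_{h\ge0}A_h$ and $\sum_{h\ge0}B_h$ equal $m$ and $n$. Conversely, every such array comes from a parameter value. Indeed, with $c=B_0/A_0$ take $p=A_0/m$ and $\lambda=1-cm/n$, and note that the nonnegative numbers $(B_h-cA_h)/n$ sum to $\lambda$. By (\ref{wsum}), $-l_K$ differs by a constant from
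$$
\Phi=d(m_0,A_0)+d(n_0,B_0)+L(A,B).
$$

Multiplying $(A_0,A)$ by $t>0$ preserves (\ref{feas}) and changes $\Phi$ by $-m\log t+(t-1)\sum_{h\ge0}A_h$. The best $t$ makes the total equal to $m$. The same argument applies to $(B_0,B)$. Hence the array $(\hat A_0,\hat B_0,\hat A,\hat B)$ of a maximizer of $l_K$ minimizes $\Phi$ subject to (\ref{feas}) alone.

Multiplying $(\hat A_0,\hat B_0)$ by a common factor also preserves (\ref{feas}), so $\hat A_0+\hat B_0=m_0+n_0$. Put $\Delta=\hat A_0-m_0=n_0-\hat B_0$. If $\Delta<0$, replacing $(\hat A_0,\hat B_0)$ by $(m_0,n_0)$ would preserve (\ref{feas}) and decrease $\Phi$. Thus $0\le\Delta<n_0$, which proves the proposition. \qed

\medskip
We record two consequences. With $\hat c=(n_0-\Delta)/(m_0+\Delta)=n(1-\hat\lambda_K)/m$,
\begin{equation}\label{mass}
L(\hat A,\hat B)=D(\hat c),\qquad
\sum w_{ij}(x_{ij}-\hat A_{ij})=\sum w_{ij}(\hat B_{ij}-y_{ij})=\Delta .
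\end{equation}
For $(A,B)\in\mathcal C(\hat c)$, the right derivative of $L(\hat A+tA,\hat B+tB)$ at $t=0$ is nonnegative. With $0/0=0$, this says that
\begin{equation}\label{foc}
\sum w_{ij}\big\{(1-x_{ij}/\hat A_{ij})A_{ij}+(1-y_{ij}/\hat B_{ij})B_{ij}\big\}\ge0 .
\end{equation}

\section*{Appendix B: Proof of Theorem \ref{thm1}}

\subsection*{Technical preparation}

The letters $C$ and $\delta$ denote positive constants that do not depend on $N$ or $K$ and may change from line to line. We work on the event $m_0,n_0,m_+,n_+\ge1$. By (\ref{gap}) and $0\le\Delta<n_0$,
\begin{equation}\label{compare}
\delta\Delta/N\le\hat\lambda_K-\tilde\lambda\le C\Delta/N
\end{equation}
on an event that depends only on $(m_0,n_0)$ and has probability tending to one. Also $\tilde\lambda-\lambda=O_p(N^{-1/2})$.

For $K\ge2$, let $w_*=K(K-1)/\{M(M-1)\}$. For an interior cell with $j-i=\ell$, the ratio $w_{ij}/w_*$ is the probability that a random $(K-2)$-subset of $M-2$ points avoids $\ell-1$ given points. It lies between $1-(\ell-1)(K-2)/(M-2)$ and $\exp\{-(\ell-1)(K-2)/(M-2)\}$. Therefore
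\begin{equation}\label{weights}
(1-\ell K/M)w_*\le w_{ij}\le Cw_*e^{-\ell K/M},\qquad w_{i,i+1}=w_* .
\end{equation}
The cells that are not interior have total weight $2$.

The first lemma makes the season labels independent. Sharper bounds of this kind are given by \citet{DW20}.

\begin{lemma}\label{lem.poisson}
Let $P^\circ$ be the law of the positive observations when $m_+$ and $n_+$ are replaced by independent Poisson variables with the same means. Then $P\le CP^\circ$ on events determined by the positive observations, where $C$ depends only on $p$ and $\lambda$.
\end{lemma}

\begin{proof}
The ratio of the two probabilities of $m_+=j$ is $P\{\mathrm{Poi}(mp)=m-j\}/P\{\mathrm{Poi}(m)=m\}$. By Stirling's formula, it is at most $Cp^{-1/2}$. The same holds for $n_+$ with $(1-\lambda)p$ in place of $p$. The two laws agree given $(m_+,n_+)$.
\end{proof}

Under $P^\circ$, the positive $X$'s and $Y$'s form independent Poisson processes, with intensities $m(1-p)F_1$ and $c_0m(1-p)F_1+n\lambda F_2$. Let $P^*$ and $E^*$ refer to $P^\circ$ conditioned on $t_1,\ldots,t_k$. Under $P^*$ the labels $\xi_l=I(t_l\mbox{ is a }Y)$ are independent, with means at least $\pi_0=c_0/(1+c_0)$. Under A4, the mean is $\pi_0$ for $t_l\in[t',t'']$. Under A3, it is $\pi\{H(t_l)\}$.

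Call the pooled sample {\em typical} if $|k/N-\zeta|\le N^{-1/3}$ and $\max_l|H(t_l)-l/k|\le N^{-1/3}$. This has probability tending to one. Since $D(c)$ depends only on the positive observations, Lemma \ref{lem.poisson} allows us to study it under $P^*$ along an arbitrary sequence of typical samples. Along such a sequence, $M/N\to(1-2q)\zeta$.

The second lemma bounds $\Delta$ by difference quotients of $D$. It uses the truncated loss
$$
L^-_{ij}=I(x_{ij}y_{ij}>0)\min(L_{ij},1/10),\qquad D^-(c)=\inf_{\mathcal C(c)}\sum w_{ij}L^-_{ij}.
$$
The function $D^-$ is nondecreasing, and $D^-\le D$.

\begin{lemma}\label{lem.dual}
For $0<\theta\le1/2$,
$$
\frac{D(\hat c)-D\{(1-\theta)\hat c\}}\theta-\mathcal E\le\Delta\le\frac{D\{\hat c/(1-\theta)\}-D(\hat c)}\theta+\mathcal E,
$$
where $\mathcal E=\min[D(\hat c),\ 2\theta D(\hat c)+2\{D(\hat c)-D^-(\hat c)\}]$.
\end{lemma}

\begin{proof}
We omit the subscripts $ij$. For $z\ge0$, the inequality $d(x,za)\ge0$ gives $d(x,a)\ge x\log z+(1-z)a$. Take $(A,B)\in\mathcal C\{(1-\theta)\hat c\}$. Apply this inequality to $d(x,A)$ with $z=\theta+(1-\theta)x/\hat A$, and to $d(y,B)$ with $z=y/\hat B$. Since $((1-\theta)A,B)\in\mathcal C(\hat c)$, the terms that are linear in $(A,B)$ have a nonnegative sum by (\ref{foc}). Hence
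\begin{align*}
D\{(1-\theta)\hat c\}&\ge\sum w\big[x\log\{\theta+(1-\theta)x/\hat A\}+y\log(y/\hat B)\big]\\
&=\sum w\big[x\log(x/\hat A)+y\log(y/\hat B)+\theta(\hat A-x)-e\big]\\
&=D(\hat c)-\theta\Delta-\sum we,
\end{align*}
where $e=d(x,x+\theta(\hat A-x))$ and the last step uses (\ref{mass}).

By convexity, $e\le\theta d(x,\hat A)$, so $\sum we\le\theta D(\hat c)$. If $\hat A\le2x$, then (\ref{quad}) gives $e\le2\theta^2d(x,\hat A)$. If $\hat A>2x$, then either $x=0$ or $d(x,\hat A)\ge1-\log2>1/5$. In both of these cases $L_{ij}\le2(L_{ij}-L^-_{ij})$, and so $e\le2\theta(L_{ij}-L^-_{ij})$. Summing over the cells gives $\sum we\le\theta\mathcal E$, which proves the lower bound.

For the upper bound, exchange the roles of the two samples. If $(A,B)\in\mathcal C\{\hat c/(1-\theta)\}$, then $(A,(1-\theta)B)\in\mathcal C(\hat c)$. The same calculation gives $D\{\hat c/(1-\theta)\}\ge D(\hat c)+\theta\Delta-\theta\mathcal E$.
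\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

{\em Part (a).} Let $\bar x_h=E^*x_h$ and $\bar y_h=E^*y_h$. For every pooled sample, $(\bar x,\bar y)\in\mathcal C(c_0)$. A sum of independent indicators has variance at most its mean, so (\ref{quad}) gives $E^*d(x_{ij},\bar x_{ij})\le1$ and $E^*d(y_{ij},\bar y_{ij})\le1$. Thus $E^*D(c_0)\le2(K+1)$, and $ED(c_0)\le CK$ by Lemma \ref{lem.poisson}. Since the estimator minimizes $\Phi$ subject to (\ref{feas}),
$$
\frac{\Delta^2}{2N}\le d(n_0,n_0-\Delta)\le d(m_0,mp)+d(n_0,n(1-\lambda)p)+D(c_0).
$$
Therefore $E\Delta^2\le CNK$, with $C$ free of $F_1$ and $F_2$. Now apply (\ref{compare}).

\medskip\noindent
{\em Part (b).} Taking $(A,B)=(0,y)$ in (\ref{foc}) and using $\log z\le z-1$, we get $\sum w_{ij}y_{ij}\log(y_{ij}/\hat B_{ij})\le0$. By (\ref{mass}), it follows that $\Delta\ge\sum w_{ij}d(y_{ij},\hat B_{ij})$.

Let $2\le h\le M$ and $x_h=1$. Take $A$ in (\ref{foc}) to be the $h$th unit vector, and $B=\hat cA$. This gives $w_*/\hat A_h\le1+\hat c$. Since $d(y_h,\hat B_h)=\hat B_h\ge\hat c\hat A_h$, we obtain
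$$
\Delta\ge w_*^2\,\frac{\hat c}{1+\hat c}\,x_{1M}=w_*^2\,\frac{n_0-\Delta}{m_0+n_0}\,x_{1M}.
$$
By assumption, $w_*$ is bounded away from zero and $x_{1M}/N$ has a positive limit in probability. Considering separately $\Delta\ge n_0/2$ and $\Delta<n_0/2$, we conclude that $P(\Delta\ge\delta N)\to1$. Again (\ref{compare}) gives the result.

\medskip\noindent
{\em Part (c).} Put $\epsilon=\sqrt{K/N}$. We first show that, for some $\delta_0>0$,
\begin{equation}\label{flat.low}
P\big[D\{(1-\epsilon)c_0\}\ge\delta_0K\big]\to1 .
\end{equation}
Let $c=(1-\epsilon)c_0$. Consider the interior cells inside $[t',t'']$ with $\ell=j-i\le M/(2K)$. By (\ref{weights}), their total weight is at least $\delta K$. For these cells, set $U_{ij}=I(cx_{ij}-y_{ij}\ge c_0\sqrt\ell/2)$.

Since $\epsilon\ell\le\sqrt\ell$, we have $cx_{ij}-y_{ij}\ge(c_0x_{ij}-y_{ij})-c_0\sqrt\ell$. Here $c_0x_{ij}-y_{ij}$ is a sum of $\ell$ independent, identically distributed variables with mean zero. So $E^*U_{ij}\ge\delta$, by the central limit theorem for large $\ell$ and by considering the event $y_{ij}=0$ for bounded $\ell$.

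Disjoint cells give independent $U_{ij}$. The total weight of the cells that meet a given one is the expected number of intervals of $\mathcal S$ that meet it, which is at most $1+\ell K/M\le2$. Hence $\sum w_{ij}U_{ij}$ has mean at least $\delta K$ and variance at most $2(K+1)$. If $U_{ij}=1$ and $B_{ij}\ge cA_{ij}$, then $|A_{ij}-x_{ij}|$ or $|B_{ij}-y_{ij}|$ is at least $\delta\sqrt\ell$, and $L_{ij}\ge\delta$ by (\ref{quad}). Chebyshev's inequality now gives (\ref{flat.low}).

Next we show that, for each fixed $R\ge1$ and all large $N$,
\begin{equation}\label{flat.up}
E^*D\{(1-R\epsilon)c_0\}\le CK/\sqrt R,
\end{equation}
where $C$ does not depend on $R$. Let $\theta=R\epsilon$ and $c=(1-\theta)c_0$. By random thinning, construct independent Bernoulli$(\pi_0)$ variables $\xi'_l\le\xi_l$. Define the Lindley recursion
$$
W_0=0,\qquad W_l=\max\{0,\ W_{l-1}+c(1-\xi_l')-\xi_l'\}.
$$
Then $\xi_l+W_l-W_{l-1}\ge c(1-\xi_l)$. Summing the left side over the observations in $(s_{h-1},s_h]$ gives a vector $B'$ with $(x,B')\in\mathcal C(c)$. Moreover, $B'_{ij}-y_{ij}$ is the increment of $W$ across the cell.

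The steps $c(1-\xi'_l)-\xi'_l$ are bounded and have mean $-\theta\pi_0$. Hoeffding's lemma and the maximal inequality for the exponential supermartingale give $P^*(W_l>z)\le e^{-\delta\theta z}$, so $E^*W_l^2\le C\theta^{-2}$. The increment of $W$ over $\ell$ steps is at most, in absolute value, the largest absolute sum of a final run of these steps. Its second moment is thus also at most $C(\ell+\theta^2\ell^2)$. With $N_{ij}=x_{ij}+y_{ij}$, the two bounds give
$$
E^*(B'_{ij}-y_{ij})^2\le C\min(N_{ij},\theta^{-2})\le C\theta^{-1}N_{ij}^{1/2}.
$$

For $0<t\le1$, take $(A,B)=(1-t)(x,B')+t(\bar x,\bar y)\in\mathcal C(c)$. Convexity gives $E^*d(x_{ij},A_{ij})\le t$. Since $B_{ij}\ge t\bar y_{ij}\ge t\pi_0N_{ij}$, the last bound in (\ref{quad}) gives
$$
E^*d(y_{ij},B_{ij})\le2t+C(t\theta)^{-1}N_{ij}^{-1/2}.
$$
Cells that are not interior have $N_{ij}\ge\delta N$. Together with (\ref{weights}), this shows that $\sum w_{ij}N_{ij}^{-1/2}\le CK\epsilon$. Hence $E^*L(A,B)\le CK\{t+1/(tR)\}$, and $t=R^{-1/2}$ yields (\ref{flat.up}).

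Given $\eta$, use (\ref{flat.up}), Markov's inequality and Lemma \ref{lem.poisson} to choose $R$ such that $D\{(1-R\epsilon)c_0\}\le\delta_0K/4$ with probability at least $1-\eta-o(1)$. Since $K\to\infty$, we also have $\hat c\le n_0/m_0\le(1+\epsilon)c_0$ with probability tending to one. Suppose that these two events and the event in (\ref{flat.low}) occur.

If $\hat c<(1-\epsilon)c_0$, then $\hat\lambda_K-\lambda>(1-\lambda)\epsilon$. Otherwise $D(\hat c)\ge\delta_0K$, while $(1-2R\epsilon)\hat c\le(1-R\epsilon)c_0$. Lemma \ref{lem.dual} with $\theta=2R\epsilon$ then gives
$$
2R\epsilon\Delta\ge(1-2R\epsilon)\delta_0K-\delta_0K/4\ge\delta_0K/4 .
$$
So $\Delta/N\ge\delta_0\epsilon/(8R)$. Because $\tilde\lambda-\lambda=o_p(\epsilon)$, Part (c) follows from (\ref{compare}). \qed

\section*{Appendix C: Proofs of Theorem \ref{thm2} and Corollary \ref{cor1}}

\subsection*{Technical preparation}

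We first describe the isotonic regression of a walk with positive drift. We then use it to find the limits of $D$ and $D^-$, which Lemma \ref{lem.dual} converts into the limit of $\Delta$.

In the next lemma only, $y_h$, $h\in\mathbb Z$, are independent Bernoulli$(\pi_h)$ variables and $x_h=1-y_h$. We assume that $\pi_h-c_1(1-\pi_h)\ge\delta_1$ for some $c_1,\delta_1>0$. For $0\le c\le c_1$, let $S_h-S_{h-1}=y_h-cx_h$. For a finite interval $J$ of integers, let $Z^J$ be the isotonic regression of $S$ on $J$, and put
\begin{gather*}
r_h^J=Z^J_h-S_h,\qquad Q_J=|J|^{-1}\sum_{h\in J}(r_h^J)^2,\\
T_h=1+\max\{j-i:\ i\le h\le j,\ y_{ij}\le c_1x_{ij}\},\qquad J_h=[h-T_h,h+T_h].
\end{gather*}

\begin{lemma}\label{lem.walk}
The following hold with constants that depend only on $c_1$ and $\delta_1$.
\begin{enumerate}
\item[(a)] $P(T_h>z)\le Ce^{-\delta z}$. The level set of $Z^J$ that contains $h$ lies in $J_h$, and $|r_h^J|\le CT_h$. If $J\supset J_h$, then $r_h^J=r_h^{J_h}$.
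\item[(b)] If $\pi_h\equiv\pi$, the limit in (\ref{tau}) equals $E(r_0^{J_0})^2$, and $|\tau_\nu-\tau|\le C/\nu$. The function $\tau$ is continuous in $\pi$. It is differentiable in $c\in(0,c_1)$, with derivative bounded by $C$. The ratio $\tau(\pi,c)/c^2$ is nondecreasing in $c$ and is at least $(1-\pi)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hoeffding's inequality gives $P(y_{ij}\le c_1x_{ij})\le e^{-\delta(j-i)}$. The tail bound follows by summing over $i\le h\le j$.

Let $[i,j]$ be the level set containing $h$. We use three standard facts \citep[Chapter 1]{RWD88}. The value $Z_h^J$ is the average of $S$ over $[i,j]$. Averages over subintervals of $J$ that begin at $i$ are at least $Z^J_h$, and those that end at $j$ are at most $Z_h^J$. On any interval, the fit at $h$ is the maximum over $i'\le h$ of the minimum over $j'\ge h$ of the average over $[i',j']$.

The second fact gives $S_j\le S_i$, and hence $j-i<T_h$. The first then gives $|r_h^J|\le CT_h$. The second and third show that the fit at $h$ is the same on every interval $J'$ with $[i,j]\subset J'\subset J$. This proves (a).

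In (b), the sequence $r_h^{J_h}$ is stationary. By (a), $|E(r_h^J)^2-E(r_0^{J_0})^2|$ decays exponentially in the distance from $h$ to the ends of $J$. This gives the limit and the bound $C/\nu$. Since $\tau_\nu$ is a polynomial in $\pi$, the limit is continuous in $\pi$.

The quantity $(|J|Q_J)^{1/2}$ is the distance from an affine function of $c$ to a polyhedral cone. It is convex and vanishes at $c=0$, so $Q_J/c^2$ is nondecreasing. Further, $Q_J$ is convex, continuously differentiable and piecewise quadratic in $c$. On each piece the level sets are fixed and $|\partial r_h^J/\partial c|\le T_h$, so $Q_J''\le2|J|^{-1}\sum_{h\in J}T_h^2$. Taking expectations and limits, we see that $0\le\tau\le Cc^2$, that $\tau$ is convex, and that $\tau-Cc^2$ is concave. Such a function is differentiable with bounded derivative.

Finally, $x_h=1$ implies $r_h^J-r_{h-1}^J\ge c$, and hence $(r_h^J)^2+(r^J_{h-1})^2\ge c^2/2$. Summing over $h$ gives $\tau\ge c^2(1-\pi)/4$.
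\end{proof}

By A3, we can fix $c_1>c_0$ such that $\pi(u)-c_1\{1-\pi(u)\}$ is positive on $[q,1-q]$ and has positive integrals over $(0,q)$ and $(1-q,1)$. To treat both parts of Theorem \ref{thm2} together, put $\Lambda=\log(N/K)$ and
$$
(\kappa,\ g,\ a,\ b)=\begin{cases}(1/N,\ g_1,\ v_X,\ v_Y),&K=1,\\[2pt]
(K(K-1)\Lambda/N,\ g_2,\ 1-\pi,\ \pi),&2\le K=o(N).\end{cases}
$$

\begin{lemma}\label{lem.value}
Under A1--A3, for each $c\in(0,c_1)$, both $D(c)/\kappa$ and $D^-(c)/\kappa$ converge to $g(c)$ in probability.
\end{lemma}

\begin{proof}
We work under $P^*$ along typical samples. Let $u_h=q+(1-2q)h/M$. The labels $y_2,\ldots,y_M$ are independent, with means $\pi(u_h)+o(1)$ uniformly in $h$. After extending them to a two-sided sequence, we may apply Lemma \ref{lem.walk} to $S_h=y_{0h}-cx_{0h}$, $1\le h\le M$. By Hoeffding's inequality, uniformly in $1\le h\le M$,
\begin{equation}\label{lln}
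\frac{y_{0h}}N=\zeta\int_0^{u_h}\pi(u)\,du+o_p(1),\qquad
\frac{y_{h,M+1}}N=\zeta\int_{u_h}^1\pi(u)\,du+o_p(1),
\end{equation}
and likewise for $x$ with $1-\pi$ in place of $\pi$. It follows that
\begin{equation}\label{harm}
\frac N{x_{0h}}+\frac N{x_{h,M+1}}=\frac{1+o_p(1)}{v_X(u_h)},\qquad
\frac N{y_{0h}}+\frac N{y_{h,M+1}}=\frac{1+o_p(1)}{v_Y(u_h)} .
\end{equation}
We describe a pair $(A,B)$ by $\alpha_h=A_{0h}-x_{0h}$ and $\beta_h=B_{0h}-y_{0h}$, with $\alpha_0=\beta_0=0$. The proof has three steps.

\medskip\noindent
{\em Step 1: a feasible pair.} Let $Z_h$ and $r_h$ be the fit and the residual on $\{1,\ldots,M\}$. Put $\omega(u)=c^2a(u)/\{b(u)+c^2a(u)\}$, which is bounded away from $0$ and $1$ on $[q,1-q]$. Let $\omega_h=\omega(u_i)$, where $i$ is the first index of the level set containing $h$. Define $(A,B)$ by
$$
\alpha_h=-\omega_hr_h/c,\quad\beta_h=(1-\omega_h)r_h\quad(1\le h\le M),\qquad\alpha_{M+1}=\beta_{M+1}=0 .
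$$
We claim that, for $2\le h\le M$,
\begin{equation}\label{good}
B_h\ge cA_h,\qquad A_h\ge\delta x_h,\qquad B_h\ge\delta y_h .
\end{equation}
The first inequality holds because $B_h-cA_h=Z_h-Z_{h-1}$. If $Z_h=Z_{h-1}$, then $A_h=(1-\omega_h)x_h+\omega_hy_h/c$ and $B_h=cA_h$, which gives the other two. If $Z_h>Z_{h-1}$, then $r_h\le0\le r_{h-1}$. In that case $y_h=1$, $x_h=0$ and $|r_h|+|r_{h-1}|\le1$. Hence $A_h\ge0$ and $B_h\ge\min(\omega_{h-1},\omega_h)$, and the claim follows.

Let $G$ be the event that, for $h=1$ and $h=M+1$, (\ref{good}) holds and $\min(x_h,y_h)\ge\delta N$. Since $r_1$ and $r_M$ are $O_p(1)$, (\ref{lln}) and the choice of $c_1$ give $P^*(G)\to1$ for small $\delta$. On $G$, we have $(A,B)\in\mathcal C(c)$.

\medskip\noindent
{\em Step 2: the upper bound.} Set $T_0=T_{M+1}=1$. On $G$, (\ref{quad}), (\ref{good}) and $d(0,a)=a$ imply
\begin{equation}\label{dom}
L_{ij}\le C(T_i+T_j)^2\{(1+x_{ij})^{-1}+(1+y_{ij})^{-1}\}.
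\end{equation}
By Lemma \ref{lem.walk}(a) and Hoeffding's inequality, $(j-i)L_{ij}I_G$ has uniformly bounded second moment over the interior cells. The same is true of $NL_{ij}I_G$ over the other cells.

Suppose that $K\ge2$. Call a cell {\em central} if $\Lambda\le i<j\le M-\Lambda$ and $\Lambda\le j-i\le M/(K\Lambda)$. By (\ref{weights}), the cells that are not central contribute at most
$$
Cw_*(M\log\Lambda+\Lambda^2)+C/N=o(\kappa)
$$
to $E^*\{L(A,B)I_G\}$. On central cells, $w_{ij}=\{1+o(1)\}w_*$ uniformly.

Take any sequence of central cells with $u_i\to u$. Then $y_{ij}/(j-i)\to\pi(u)$ and $\omega_i,\omega_j\to\omega(u)$ in probability. By Lemma \ref{lem.walk}(a), for each fixed $\nu$ the residual $r_i$ equals $r_i^{[i-\nu,i+\nu]}$ outside an event of probability at most $Ce^{-\delta\nu}$, and similarly for $r_j$. So $(r_i,r_j)$ converges in distribution to a pair $(r,r')$ of independent, identically distributed variables with $Er^2=\tau(\pi(u),c)$. By (\ref{quad}), $(j-i)L_{ij}I_G$ converges in distribution to
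$$
\frac{(r-r')^2}2\left[\frac{\omega(u)^2}{c^2a(u)}+\frac{\{1-\omega(u)\}^2}{b(u)}\right]=\frac{(r-r')^2}{2\{b(u)+c^2a(u)\}} .
$$
The means converge as well, and $E(r-r')^2\le2Er^2$. Since the sequence was arbitrary,
$$
E^*\{(j-i)L_{ij}I_G\}\le\frac{\tau(\pi(u_i),c)}{b(u_i)+c^2a(u_i)}+o(1)
$$
uniformly over the central cells. The sum of $1/\ell$ over $\Lambda\le\ell\le M/(K\Lambda)$ is $\{1+o(1)\}\Lambda$, and $w_*M\Lambda/\kappa\to1/\{(1-2q)\zeta\}$. Summing over the cells, we obtain
\begin{equation}\label{upper}
\limsup E^*\{D(c)I_G\}/\kappa\le g(c).
\end{equation}

If $K=1$, then $L(A,B)=M^{-1}\sum_{h=1}^M(L_{0h}+L_{h,M+1})$. Let $u_h\to u\in(q,1-q)$. By (\ref{quad}) and (\ref{harm}), $N(L_{0h}+L_{h,M+1})I_G$ converges in distribution to $r^2/[2\{b(u)+c^2a(u)\}]$. The means converge and are uniformly bounded, so (\ref{upper}) holds in this case too.

\medskip\noindent
{\em Step 3: the lower bound.} Fix an integer $\nu$ and a number $\eta>0$. Split $\{1,\ldots,M\}$ into consecutive blocks $J$ of length $\nu$, and discard any remainder. Let $a_J$, $b_J$ and $\pi_J$ be the values of $a$, $b$ and $\pi$ at $u_h$, where $h$ is the first index of $J$. The $Q_J$ are independent and bounded by $C\nu^2$, and $E^*Q_J=\tau_\nu(\pi_J,c)+o(1)$ uniformly.

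Now let $(A,B)\in\mathcal C(c)$ be arbitrary, and let $V_J$ denote the variance of a sequence under the uniform distribution on $J$. The sequence $S_h+\beta_h-c\alpha_h=B_{0h}-cA_{0h}$ is nondecreasing, and remains so when a constant is added. Hence $Q_J\le V_J(\beta-c\alpha)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{cs}
\frac{V_J(\alpha)}{a'}+\frac{V_J(\beta)}{b'}\ge\frac{Q_J}{b'+c^2a'}\qquad\mbox{for all }a',b'>0 .
\end{equation}

Suppose that $K\ge2$. Let $\ell$ be a multiple of $\nu$ in $[\Lambda,M/(K\Lambda)]$. Call a pair of blocks $(J,J+\ell)$ {\em regular} if
$$
1\le x_{ij}\le(1+\eta)\ell a_J,\qquad1\le y_{ij}\le(1+\eta)\ell b_J\qquad(i\in J,\ j\in J+\ell).
$$
This event does not involve $(A,B)$, and its probability tends to one uniformly in $J$ and $\ell$. We claim that, for large $N$, every regular pair satisfies
\begin{equation}\label{pair}
\frac1{\nu^2}\sum_{i\in J}\sum_{j\in J+\ell}L^-_{ij}\ge\frac{Q_J+Q_{J+\ell}}{2(1+2\eta)\ell\,(b_J+c^2a_J)} .
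\end{equation}
If $|\alpha_j-\alpha_i|$ or $|\beta_j-\beta_i|$ exceeds $\ell^{1/4}$ for one of these cells, then $L^-_{ij}\ge\delta\ell^{-1/2}$ for that cell by (\ref{quad}). This proves (\ref{pair}), whose right side is $O(1/\ell)$. Otherwise (\ref{quad}) gives, for all these cells,
$$
L^-_{ij}\ge\frac1{2(1+2\eta)\ell}\left\{\frac{(\alpha_j-\alpha_i)^2}{a_J}+\frac{(\beta_j-\beta_i)^2}{b_J}\right\};
$$
the truncation has no effect because the right side is $O(\ell^{-1/2})$. The average of $(\alpha_j-\alpha_i)^2$ over these cells is at least $V_J(\alpha)+V_{J+\ell}(\alpha)$, and likewise for $\beta$. So (\ref{pair}) follows from (\ref{cs}).

Summing (\ref{pair}) and using (\ref{weights}), we obtain
$$
D^-(c)\ge\frac{\{1-o(1)\}w_*M}{1+2\eta}\sum_\ell\frac\nu\ell
\left\{\frac\nu M\sum_{J:\,(J,J+\ell)\ \mathrm{regular}}\frac{Q_J+Q_{J+\ell}}{2(b_J+c^2a_J)}\right\}.
$$
By Chebyshev's inequality and $\ell/M\to0$, the last term in braces converges in mean, uniformly in $\ell$, to
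$$
\frac1{1-2q}\int_q^{1-q}\frac{\tau_\nu(\pi(u),c)}{b(u)+c^2a(u)}\,du .
$$
Also $\sum_\ell\nu/\ell=\{1+o(1)\}\Lambda$. By Lemma \ref{lem.walk}(b), with $C$ free of $\nu$ and $\eta$,
\begin{equation}\label{lower}
D^-(c)/\kappa\ge\{g(c)-C/\nu\}/(1+2\eta)-o_p(1).
\end{equation}

If $K=1$, consider for each block $J$ the $2\nu$ cells $(0,s_h]$ and $(s_h,\infty)$ with $h\in J$. By (\ref{lln}), all their counts exceed $\delta N$ with probability tending to one. If a fitted count differs from the observed count by more than $N^{1/4}$, the truncated loss of that cell is at least $\delta N^{-1/2}$. Otherwise we apply (\ref{quad}), (\ref{harm}) and (\ref{cs}), noting that the averages of $\alpha_h^2$ and $(\alpha_{M+1}-\alpha_h)^2$ over $J$ are both at least $V_J(\alpha)$, and likewise for $\beta$. In either case,
$$
\frac1\nu\sum_{h\in J}(L^-_{0h}+L^-_{h,M+1})\ge\frac{Q_J}{2(1+2\eta)N(b_J+c^2a_J)} .
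$$
With probability tending to one, this holds for all $J$ and all $(A,B)\in\mathcal C(c)$. Averaging over $J$ gives (\ref{lower}) again.

Since $\nu$ and $\eta$ are arbitrary, $D(c)/\kappa\ge D^-(c)/\kappa\ge g(c)-o_p(1)$. The negative part of $D(c)I_G/\kappa-g(c)$ is bounded and tends to zero in probability, so its mean tends to zero. By (\ref{upper}), the mean of the positive part also tends to zero. This proves both limits under $P^*$, and Lemma \ref{lem.poisson} transfers them to $P$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}

By Lemma \ref{lem.walk}(b), $g$ is differentiable on $(0,c_1)$, and we may differentiate under the integral. The integrand is the product of $\tau/c^2$ and $c^2/(b+c^2a)$. The first factor is positive and nondecreasing in $c$, and the second has a positive derivative. Hence $0<g'(c_0)<\infty$.

Theorem \ref{thm1}(a) gives $\hat c\to c_0$ in probability. The functions $D$ and $D^-$ are monotone and $g$ is continuous, so the convergence in Lemma \ref{lem.value} is uniform on compact subsets of $(0,c_1)$. For each small fixed $\theta$, Lemma \ref{lem.dual} therefore yields
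\begin{align*}
\frac\Delta\kappa&\ge\frac{g(c_0)-g\{(1-\theta)c_0\}}\theta-2\theta g(c_0)-o_p(1),\\
\frac\Delta\kappa&\le\frac{g\{c_0/(1-\theta)\}-g(c_0)}\theta+2\theta g(c_0)+o_p(1).
\end{align*}
Letting $\theta\to0$, we get $\Delta/\kappa\to c_0g'(c_0)$ in probability. In particular $\Delta=o_p(N)$, and (\ref{gap}) becomes
$$
\hat\lambda_K-\tilde\lambda=\left\{\frac{1-\rho\lambda}{\rho(1-\rho)p}+o_p(1)\right\}\frac\Delta N .
$$
Both parts of the theorem follow. \qed

\subsection*{Proof of Corollary \ref{cor1}}

The statement on consistency follows from Theorem \ref{thm1}(a) and (b), applied along subsequences. By the delta method, $\sqrt N(\tilde\lambda-\lambda)$ is asymptotically normal with mean zero and the stated variance. It remains to show that $\sqrt N(\hat\lambda_K-\tilde\lambda)\to\mu_2\gamma^2/4$ in probability.

Passing to subsequences, we may assume that $K=1$, or that $\liminf K/N>0$, or that $2\le K=o(N)$. Theorems \ref{thm2}(a) and \ref{thm1}(b) cover the first two cases. In the third, by Theorem \ref{thm2}(b), it suffices to check that
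$$
N^{-3/2}K(K-1)\log(N/K)\to\gamma^2/4 .
$$
For $\gamma=0$, use $\log(N/K)\le\log N$. For $0<\gamma<\infty$, use $\log(N/K)\sim(\log N)/4$. The case $\gamma=\infty$ follows by comparison with arbitrarily large finite $\gamma$, because $K^2\log(N/K)$ is increasing for $K\le N/2$. \qed

\end{document}
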